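# Structured Output Learning with Candidate Labels: The Exact Gap to the Supervised Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies large-margin structured output learning when each local part of the output carries a set of candidate labels. Li, Zhang and Chen showed that their objective for this setting lies between the true supervised objective and an earlier surrogate. Their theorem does not bound how far below the true objective it can fall. We prove a reverse inequality for random candidate sets and determine its optimal constant for every interaction graph, every distribution of the ambiguous parts, and every pair of slack weights. The constant is governed by one linear program. When each part is exactly labeled independently with probability $p$, the constant is $C_2p^2/(C_2+C_1(1-p^2))$ for sequences of any length at least two. On a fixed graph of treewidth $t$ it has order exactly $p^{t+1}$, and on square grids it has a phase transition.

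**Keywords:** Structured Output Learning, Weak Supervision, Candidate Labels, Treewidth

## 1 Introduction

Structured predictors assign labels to many dependent variables at once, such as the tokens of a sentence or the pixels of an image. Exact annotation of such outputs is costly, but a dictionary or a group of annotators can often supply a short list of labels for each variable. Li, Zhang and Chen [11] formalized this setting as *Candidate Labels for Local Parts* (CLLP).

The supervised objective $\mathcal J_0$ cannot be evaluated in CLLP, because it involves the true labels. Ref. [11] replaces each true label by the most favorable candidate, which gives an objective $\mathcal J_c$. The justification is their Theorem 3:

$$\mathcal J_0(\mathbf w)\ge \mathcal J_c(\mathbf w)\ge \mathcal J_m(\mathbf w)\quad\text{for all }\mathbf w,\qquad \mathcal J_0^*\ge \mathcal J_c^*\ge \mathcal J_m^*. \tag{1}$$

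Here $\mathcal J_m$ is the objective of Maximum Margin Set learning (MMS) [9], and stars denote minima over $\mathbf w$.

Equation (1) ranks two lower bounds. It does not show that making $\mathcal J_c$ small makes $\mathcal J_0$ small, which requires an inequality in the opposite direction. Such an inequality must use some property of the annotation, since the candidate sets may carry no information. We therefore treat these sets as random, with an arbitrary distribution that the learner need not know.

Our contributions are the following.

1. We make the comparison of $\mathcal J_c$ with $\mathcal J_0$ two-sided by proving $\mathbb E\mathcal J_c\ge\kappa\,\mathbb E\mathcal J_0$. We find the best possible $\kappa$ for every graph and every distribution of ambiguous parts (Theorem 1).
2. We transfer the inequality to optimal values and learned weights on a single training set (Theorem 2).
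3. We compute $\kappa$ on all chordal graphs, find its exponent in $p$ on all graphs, and locate its phase transition on square grids (Section 5). We also show that MMS satisfies no comparable inequality.

All proofs are in the supplementary material at the end of the paper.

## 2 Related Work

In candidate label learning, minimizing a loss over the candidates gives the optimistic or infimum loss [8, 3]. Cour et al. [4] bound the 0/1 risk by $1/(1-\gamma)$ times its partial version, where $\gamma$ bounds the probability that a wrong label is a candidate. The closest general result we know is the comparison inequality of Cabannes et al. [3] for arbitrary task losses. Its constant also contains the largest ratio between nonzero loss values, which is $n$ for the Hamming loss on $n$ parts. These results compare the task losses of predictions. We compare training objectives, whose hinge terms are unbounded and couple all the parts.

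In structured learning with missing labels, Ref. [12] proposes the bridge loss, and Ref. [1] gives conditions for the consistency of partial losses. Refs. [6, 5] design convex losses for Markov networks. These works introduce other objectives or study their statistical limits. Our question is the multiplicative gap for the objective of [11].

Our tools come partly from other fields. Set functions that add over connected components go back to Myerson [15]. Bousquet et al. [2] study packing programs over connected coalitions and obtain extremal examples from bramble-like families. We use the greedy coloring argument for chordal graphs, through their subtree representation [7], and the duality between brambles and treewidth [17]. Section 4 is a standard Rademacher argument based on [13].

## 3 Learning with Candidate Labels for Local Parts

### 3.1 Weak Supervision via Random Candidate Sets

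An instance $\mathbf x$ has a set $V$ of $n$ local parts and a finite label space $\mathcal Y=\prod_{v\in V}\mathcal Y_v$. The parts are the vertices of an *interaction graph* $G$. A function on $\mathcal Y$ is *local* if it is a sum of terms, each depending only on the labels of one clique of $G$. We assume that the feature map is local, and write $s(\mathbf y)=\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle$.

The true labeling is $\mathbf y^*$. Part $v$ receives a random candidate set $Y_v\ni y_v^*$, and $Y=\prod_vY_v$. We let $U\subseteq V$ be a random set outside which the labels are exact, that is, $Y_v=\{y_v^*\}$ for $v\notin U$. The candidate sets inside $U$ are unrestricted. The distribution $\mu$ of $U$ is arbitrary and may depend on $(\mathbf x,\mathbf y^*)$. In the *independent model with rate $p$*, each part lies outside $U$ independently with probability $p$.

The training pairs $(\mathbf x_i,\mathbf y_i^*)$, $1\le i\le N$, are fixed, and expectations are over the annotation. We drop the index $i$ when discussing one instance.

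### 3.2 The Effective Supervision Rate

Connected sets are always nonempty. For $W\subseteq V$, let $\mathrm{comp}(W)$ be the family of connected components of the induced graph $G[W]$. For a connected set $K$, put

$$\pi_\mu(K)=\Pr_{U\sim\mu}[K\in\mathrm{comp}(U)].$$

The *effective supervision rate* is

$$\rho(G,\mu)=\max\{\nu(\emptyset):\ \nu\text{ is a distribution on subsets of }V\text{ with }\pi_\nu=\pi_\mu\}. \tag{2}$$

In words, we regroup the ambiguous components among repeated copies of the instance, keeping the frequency of each component. Then $\rho$ is the largest fraction of copies that can be left fully labeled. This can far exceed $\mu(\emptyset)$. For a sequence in the independent model, $\mu(\emptyset)=p^n$, while we will see that $\rho=p^2$.

### 3.3 Loss Function

We take $\Delta(\mathbf y,\mathbf y')=\sum_v\Delta_v(y_v,y_v')$, where each $\Delta_v$ is a metric. This includes the Hamming loss, also when a part consists of several tokens. The 0/1 loss is treated in Remark 1.

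### 3.4 Large-Margin Formulation

Each $\mathbf y\in Y$ has two slacks,

$$\xi_{\rm in}(\mathbf y)=\Big|\max_{\mathbf u\in Y}[\Delta(\mathbf y,\mathbf u)+s(\mathbf u)-s(\mathbf y)]\Big|_+,\qquad \xi_{\rm out}(\mathbf y)=\Big|\max_{\mathbf u\notin Y}[\Delta(\mathbf y,\mathbf u)+s(\mathbf u)-s(\mathbf y)]\Big|_+ .$$

Here $|\cdot|_+=\max\{\cdot,0\}$, and an empty maximum gives slack zero. Fix $C_1\ge0$ and $C_2>0$, and put $C=C_1+C_2$ and $\ell=C_1\xi_{\rm in}+C_2\xi_{\rm out}$. The objectives of [11] are

$$\mathcal J_0(\mathbf w)=\tfrac12\|\mathbf w\|^2+\sum_i\ell_i(\mathbf y_i^*),\qquad \mathcal J_c(\mathbf w)=\tfrac12\|\mathbf w\|^2+\sum_i\min_{\mathbf y\in Y_i}\ell_i(\mathbf y).$$

### 3.5 Properties of the Objective

We begin with the dual form of Equation (2). Call a nonnegative weighting $a$ of the connected sets *admissible* if

$$a(W):=\sum_{K\in\mathrm{comp}(W)}a(K)\le1\qquad\text{for all }W\subseteq V.$$

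**Lemma 1.** *$1-\rho(G,\mu)$ is the maximum of $\mathbb E\,a(U)$ over admissible $a$.*

The rate limits how much of a nonnegative local function can be removed by choosing among candidates. The individual clique terms may have either sign.

**Lemma 2.** *Every nonnegative local function $f$ satisfies $\mathbb E\min_{\mathbf y\in Y}f(\mathbf y)\ge\rho(G,\mu)f(\mathbf y^*)$.*

The slacks are not local functions. However, one local function controls both of them. Define

$$H=\max_{\mathbf u\in\mathcal Y}[\Delta(\mathbf y^*,\mathbf u)+s(\mathbf u)-s(\mathbf y^*)],\qquad f(\mathbf y)=H-[\Delta(\mathbf y^*,\mathbf y)+s(\mathbf y)-s(\mathbf y^*)]. \tag{3}$$

**Lemma 3.** *Let $Z=\min_{\mathbf y\in Y}f(\mathbf y)$, with $f$ as in Equation (3). Then*

$$\ell(\mathbf y^*)\le C_2H+C_1(H-Z)\qquad\text{and}\qquad\min_{\mathbf y\in Y}\ell(\mathbf y)\ge C_2Z.$$

In the other direction, a pairwise model realizes the optimal weighting of Lemma 1.

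**Lemma 4.** *Suppose $\rho(G,\mu)<1$. There are label sets, candidate sets of size at most two that are exact outside $U\sim\mu$, and a sum $\sigma$ of vertex and edge terms, such that:*

- *$\sigma(\mathbf y^*)=0$;*
- *$\max_{\mathcal Y}\sigma=1$, attained at a labeling that is never a candidate;*
- *$\mathbb E\max_Y\sigma=1-\rho(G,\mu)$.*

Together these lemmas give our main result.

**Theorem 1.** *Let*

$$\kappa(\rho)=\frac{C_2\,\rho}{C_2+C_1(1-\rho)}.$$

*(a) If $\rho(G_i,\mu_i)\ge\rho$ for all $i$, then for every $\mathbf w$,*

$$\mathbb E\mathcal J_0(\mathbf w)\ \ge\ \mathbb E\mathcal J_c(\mathbf w)\ \ge\ \kappa(\rho)\,\mathbb E\mathcal J_0(\mathbf w).$$

*Hence the same inequalities hold between the minima of the expected objectives.*

*(b) The constant is optimal for every $G$, $\mu$, $C_1$ and $C_2$. For each $\varepsilon>0$ there is a training set, consisting of one instance of type $(G,\mu)$ and some fully labeled instances, with $\mathbb E\mathcal J_0^*>0$ and*

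$$\mathbb E\mathcal J_c^*\ \le\ \min_{\mathbf w}\mathbb E\mathcal J_c(\mathbf w)\ \le\ \big(\kappa(\rho(G,\mu))+\varepsilon\big)\,\mathbb E\mathcal J_0^* .$$

*It uses the Hamming loss, one-dimensional pairwise features, and at most two candidates per part.*

Thus a minimizer of $\mathbb E\mathcal J_c$ minimizes $\mathbb E\mathcal J_0$ within a factor $1/\kappa$. This factor does not depend on the features, the weights, the number of labels, or the choice of wrong candidates. The label sets in part (b) may grow with $G$. Section 5 gives examples with bounded label sets for chordal graphs and grids.

**Remark 1.** For the 0/1 loss, part (a) holds with the constant $C_2\rho/C$.

## 4 Optimization

An optimizer sees one realization of the candidate sets and chooses $\mathbf w$ afterwards. We therefore need a comparison that is uniform in $\mathbf w$.

Write $\Psi(\mathbf x_i,\mathbf y)=\sum_{Q\in\mathcal Q_i}\psi_{iQ}(\mathbf y_Q)$, where $\mathcal Q_i$ is a family of cliques. Suppose that $\Delta\le\Delta_{\max}$ and that, for all $i$,

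$$|\mathcal Q_i|\sum_{Q\in\mathcal Q_i}\sum_{\mathbf y_Q}\|\psi_{iQ}(\mathbf y_Q)\|^2\le R^2 .$$

Put $B=\sqrt{2CN\Delta_{\max}}$. Every $\mathbf w$ with $\mathcal J_c(\mathbf w)\le\mathcal J_c(\mathbf 0)$ has norm at most $B$.

**Theorem 2.** *Assume the hypothesis of Theorem 1(a), let $\kappa=\kappa(\rho)$, and let $Y_1,\dots,Y_N$ be independent. With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|\le B$ satisfies*

$$\kappa\mathcal J_0(\mathbf w)\le\mathcal J_c(\mathbf w)+\eta,\qquad \eta=C\sqrt N\Big[12BR+(\Delta_{\max}+2BR)\sqrt{\tfrac12\ln(1/\delta)}\Big].$$

*On this event, every minimizer $\mathbf w_c$ of $\mathcal J_c$ satisfies*

$$\mathcal J_0^*\ \ge\ \mathcal J_c^*\ \ge\ \kappa\mathcal J_0(\mathbf w_c)-\eta\ \ge\ \kappa\mathcal J_0^*-\eta .$$

When the slacks are averaged, so that $C_1$ and $C_2$ are proportional to $1/N$, we have $\eta=O(N^{-1/2})$.

The first inequality also applies to local solutions, such as those found by the concave-convex procedure in [11]. For any weights in the ball and any $\mathbf y_i\in Y_i$, the observable value $\frac12\|\mathbf w\|^2+\sum_i\ell_i(\mathbf y_i)$ is at least $\mathcal J_c(\mathbf w)$. If $\kappa>0$, it therefore certifies an upper bound on the unobserved $\mathcal J_0(\mathbf w)$.

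## 5 Applications

### 5.1 Sequences, Trees and Treewidth

A *tree decomposition* of $G$ is a tree of vertex sets, called bags, such that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. The treewidth is the smallest possible size of the largest bag, minus one.

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of pairwise touching connected sets.

**Theorem 3.** *For every $\mu$, every tree decomposition of $G$ and every bramble $\mathcal B$,*

$$\min_{\text{bags }X}\Pr[U\cap X=\emptyset]\ \le\ \rho(G,\mu)\ \le\ \Pr[U\text{ contains no member of }\mathcal B].$$

**Corollary 1.** *(a) If $G$ is chordal, then*

$$\rho(G,\mu)=\min_{\text{cliques }Q}\Pr[U\cap Q=\emptyset].$$

*With clique features, three labels per part suffice for the optimality in Theorem 1(b).*

*(b) If $G$ has treewidth $t$, then in the independent model*

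$$p^{t+1}\le\rho\le\binom n{t+1}p^{t+1}.$$

In particular, every sequence or tree with at least two parts has $\rho=p^2$. For $C_1=C_2$ its optimal constant is $p^2/(2-p^2)$, whatever its size. Part (b) identifies the exponent as $p\to0$ for each individual graph.

### 5.2 Grids

When $p$ is fixed and the graph grows, large treewidth need not make $\rho$ small. It is enough that the ambiguous components stay small. Let $K_v$ be the component of $U$ containing $v$, with $K_v=\emptyset$ if $v\notin U$.

**Theorem 4.** *In the independent model, suppose that all degrees are less than $d$ and that $\mathbb E|K_v|^2\le m$ for all $v$, where $m\ge1$. Then $\rho\ge\frac15p^{4d^2m}$.*

Let $p_c\approx0.593$ be the critical probability of site percolation on the square lattice.

**Corollary 2.** *Consider the independent model on the $k\times k$ grid.*

*(a) If $p>1-p_c$, then $\rho$ is bounded below by a positive constant independent of $k$.*

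*(b) If $0<p<1-p_c$, then $\rho\le e^{-\Omega(k)}$. Moreover, there are models whose number of labels is independent of $k$ and for which $\mathbb E\mathcal J_c(\mathbf w)/\mathbb E\mathcal J_0(\mathbf w)\to0$.*

### 5.3 Comparison with MMS

The objective $\mathcal J_m$ replaces $\min_Y\ell$ by

$$C_2\Big|\max_{\mathbf u\notin Y}\big[\min_{\mathbf y\in Y}\Delta(\mathbf y,\mathbf u)+s(\mathbf u)\big]-\max_{\mathbf y\in Y}s(\mathbf y)\Big|_+ .$$

Equation (8) of [11], as printed, measures the distance from $\mathbf u$ to the non-candidate set. That version is no larger than the one above, so the next result covers both.

**Proposition 1.** *Fix $0<p<1$ in the independent model. There are binary sequence models of length $n$ and weights $\mathbf w$ such that $\mathbb E\mathcal J_m(\mathbf w)\le e^{-\Omega(n)}$, while $\mathbb E\mathcal J_0(\mathbf w)\ge\mathbb E\mathcal J_c(\mathbf w)=\Omega(n)$.*

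So on sequences, the first pointwise inequality in Equation (1) loses at most a constant factor in expectation, while the second can lose an exponential factor.

### 5.4 Parts That Are Never Exact

If some part is always ambiguous, then $\rho=0$, and Theorem 1(b) rules out a positive universal constant. A comparison that depends on the scale of the scores still holds on every graph.

**Proposition 2.** *Let $\Delta$ be the Hamming loss on parts. Suppose that each wrong label of each part is a candidate with probability at most $\gamma<1$. Suppose also that $|s_i(\mathbf y)-s_i(\mathbf y')|\le\Lambda\Delta(\mathbf y,\mathbf y')$ for all $i,\mathbf y,\mathbf y'$. Then*

$$\mathbb E\mathcal J_c(\mathbf w)\ge\frac{\min(C_1,C_2)}{C}\cdot\frac{1-\gamma}{\Lambda+3}\,\mathbb E\mathcal J_0(\mathbf w).$$

*For $\gamma\ge1/2$ and $\Lambda\ge2$, no constant larger than $2(1-\gamma)/\Lambda$ is valid.*

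## 6 Conclusion

We determined the worst-case ratio between the expected CLLP objective and the expected supervised objective. It is an explicit function of the slack weights and the effective supervision rate. The ratio is independent of length on sequences and trees, its exponent is determined by treewidth, and it has a percolation threshold on square grids. These results concern the quality of the objective and do not give an algorithm for minimizing it globally. The critical grid case $p=1-p_c$ remains open.

## References

1. Antoniuk, K., Franc, V., Hlaváč, V.: Consistency of structured output learning with missing labels. In: ACML (2015)
2. Bousquet, N., Li, Z., Vetta, A.: Coalition games on interaction graphs: A horticultural perspective. In: EC (2015)
3. Cabannes, V., Rudi, A., Bach, F.: Structured prediction with partial labelling through the infimum loss. In: ICML (2020)
4. Cour, T., Sapp, B., Taskar, B.: Learning from partial labels. JMLR 12 (2011)
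5. Franc, V., Průša, D., Yermakov, A.: Consistent and tractable algorithm for Markov network learning. In: ECML PKDD (2022)
6. Franc, V., Yermakov, A.: Learning maximum margin Markov networks from examples with missing labels. In: ACML (2021)
7. Gavril, F.: The intersection graphs of subtrees in trees are exactly the chordal graphs. J. Combin. Theory B 16 (1974)
8. Hüllermeier, E.: Learning from imprecise and fuzzy observations: Data disambiguation through generalized loss minimization. Int. J. Approx. Reasoning 55 (2014)
9. Jie, L., Orabona, F.: Learning from candidate labeling sets. In: NIPS (2010)
10. Kesten, H.: Percolation Theory for Mathematicians. Birkhäuser (1982)
11. Li, C., Zhang, J., Chen, Z.: Structured output learning with candidate labels for local parts. In: ECML PKDD (2013)
12. Lou, X., Hamprecht, F.: Structured learning from partial annotations. In: ICML (2012)
13. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
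14. Menshikov, M.: Coincidence of critical points in percolation problems. Soviet Math. Dokl. 33 (1986)
15. Myerson, R.: Graphs and cooperation in games. Math. Oper. Res. 2 (1977)
16. Russo, L.: On the critical percolation probabilities. Z. Wahrsch. Verw. Gebiete 56 (1981)
17. Seymour, P., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Combin. Theory B 58 (1993)

## Supplementary Material

We write $\pi=\pi_\mu$. We often use the fact that pairwise non-touching connected sets are exactly the components of their union.

### A Proofs for Section 3

**Proof of Lemma 1.** We have $\mathbb E\,a(U)=\sum_K\pi(K)a(K)$. By linear programming duality, its maximum over admissible $a$ equals

$$\chi=\min\Big\{\sum_{W\ne\emptyset}z_W:\ z\ge0,\ \sum_{W:\,K\in\mathrm{comp}(W)}z_W\ge\pi(K)\ \text{ for all connected }K\Big\}.$$

This is a weighted fractional chromatic number for the touching relation. Each $\nu$ in Equation (2) is feasible with value $1-\nu(\emptyset)$, so $\chi\le1-\rho$.

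Conversely, take an optimal $z$. If the constraint for $K$ is not tight, move mass from sets $W$ having $K$ as a component to $W\setminus K$, until it is tight. Discard any mass that arrives at $\emptyset$. Since $\mathrm{comp}(W\setminus K)=\mathrm{comp}(W)\setminus\{K\}$, no other constraint changes, and the total mass does not grow.

After doing this for every $K$, complete $z$ to a probability distribution by placing the missing mass on $\emptyset$. This mass is at least $1-\chi$, and the distribution is feasible in Equation (2). Hence $\rho\ge1-\chi$. ∎

**Proof of Lemma 2.** Define

$$g(W)=f(\mathbf y^*)-\min\{f(\mathbf y):\ \mathbf y\text{ agrees with }\mathbf y^*\text{ outside }W\}.$$

Then $g(\emptyset)=0$ and $0\le g\le f(\mathbf y^*)$.

Suppose $\mathbf y$ agrees with $\mathbf y^*$ outside $W$. Let $\mathbf y^K$ equal $\mathbf y$ on $K$ and $\mathbf y^*$ elsewhere. A clique meets at most one component of $W$, so checking each clique term gives

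$$f(\mathbf y^*)-f(\mathbf y)=\sum_{K\in\mathrm{comp}(W)}[f(\mathbf y^*)-f(\mathbf y^K)].$$

The summands can be maximized separately. Therefore $g(W)=\sum_{K\in\mathrm{comp}(W)}g(K)$. For an optimal $\nu$ in Equation (2), it follows that

$$\mathbb E_\mu\, g=\sum_K\pi(K)g(K)=\mathbb E_\nu\, g\le(1-\rho)f(\mathbf y^*).$$

Every candidate agrees with $\mathbf y^*$ outside $U$, so $\min_Yf\ge f(\mathbf y^*)-g(U)$. Taking expectations proves the claim. ∎

**Proof of Lemma 3.** The definitions give $\xi_{\rm in}(\mathbf y^*)=H-Z$ and $\xi_{\rm out}(\mathbf y^*)\le H$. This proves the first inequality.

Let $\mathbf u$ attain the maximum in Equation (3), so that $f(\mathbf u)=0$. If $\mathbf u\in Y$, then $Z=0$ and the second inequality is immediate. Otherwise, for each $\mathbf y\in Y$, the triangle inequality gives

$$\xi_{\rm out}(\mathbf y)\ge\Delta(\mathbf y,\mathbf u)+s(\mathbf u)-s(\mathbf y)\ge\Delta(\mathbf y^*,\mathbf u)-\Delta(\mathbf y^*,\mathbf y)+s(\mathbf u)-s(\mathbf y)=f(\mathbf y)\ge Z.\qquad∎$$

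**Proof of Lemma 4.** Take an optimal $a$ in Lemma 1. Its value $1-\rho$ is positive. Some $W^*\neq\emptyset$ therefore has $a(W^*)=1$, since otherwise we could scale $a$ up.

The labels of part $v$ are $0$ and all pairs $(K,b)$, where $K\ni v$ is connected and $b\in\{1,2\}$. The true label is $0$. For $v\in U$, the candidates are $0$ and $(K,1)$, where $K$ is the component of $U$ containing $v$.

Given a labeling, let $A_v$ be the set named in the label of $v$, with $A_v=\emptyset$ for label $0$. Call an edge $uv$ *violated* if $A_u\ne A_v$ and at least one of the following holds: both sets are nonempty, $v\in A_u$, or $u\in A_v$. Put

$$\sigma(\mathbf y)=\sum_{v:\,y_v\ne0}\frac{a(A_v)}{|A_v|}-n\cdot\#\{\text{violated edges}\}.$$

Clearly $\sigma(\mathbf y^*)=0$. Since each $a(K)\le1$, any labeling with a violated edge has $\sigma\le0$.

Suppose no edge is violated and $A_u=K\ne\emptyset$. By connectivity, $A_v=K$ for all $v\in K$. A neighbor of $K$ outside $K$ cannot name $K$, so it has label $0$. Thus the named sets are exactly the components of $W=\{v:y_v\ne0\}$, and $\sigma(\mathbf y)=a(W)\le1$. Conversely, for any $W$, labeling each vertex of $W$ by its component and all other vertices by $0$ violates no edge.

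Labeling the components of $W^*$ with $b=2$ gives $\sigma=1$ at a labeling that is never a candidate. A candidate without violations names only components of $U$, and it can name all of them. Hence $\max_Y\sigma=a(U)$, which has mean $1-\rho$. ∎

**Proof of Theorem 1.** (a) The first inequality holds because $\mathbf y_i^*\in Y_i$, as in [11].

The function $f$ in Equation (3) is local, nonnegative and independent of $Y$, and $f(\mathbf y^*)=H$. Lemma 2 gives $\mathbb EZ\ge\rho H$. By Lemma 3,

$$\mathbb E\min_Y\ell\ge C_2\rho H,\qquad \mathbb E\,\ell(\mathbf y^*)\le\big(C_2+C_1(1-\rho)\big)H. \tag{4}$$

Thus $\mathbb E\min_Y\ell\ge\kappa\,\mathbb E\,\ell(\mathbf y^*)$. Sum over the instances, and use $\kappa\le1$ for the regularizer.

(b) Let $\rho=\rho(G,\mu)$. If $\rho=1$, then $U=\emptyset$ almost surely and the two objectives coincide. Otherwise take $\sigma$ from Lemma 4, and write $S=\max_Y\sigma\in[0,1]$.

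Fix $T>0$ and $0<\tau<1$, and give this instance the feature $\Psi=T\sigma$. Add $M\ge CT/(C_2\tau)$ fully labeled instances. Each has one binary part, with feature $1$ for the true label and $0$ for the other. Each contributes $C_2|1-w|_+$ to both objectives.

If $w<1-\tau$, the added instances contribute at least $CT$. If $w\ge1-\tau$, the first instance has $\xi_{\rm in}(\mathbf y^*)\ge(1-\tau)TS$ and $\xi_{\rm out}(\mathbf y^*)\ge(1-\tau)T$. In both cases $\mathcal J_0(w)\ge(1-\tau)T(C_2+C_1S)$. Hence

$$\mathbb E\mathcal J_0^*\ge(1-\tau)T\big(C_2+C_1(1-\rho)\big).$$

At $w=1$, a candidate maximizing $\sigma$ has $\xi_{\rm in}\le n$ and $\xi_{\rm out}\le n+T(1-S)$. Hence

$$\mathbb E\mathcal J_c(1)\le\tfrac12+Cn+C_2\rho T .$$

For small $\tau$ and large $T$, the ratio of these two bounds is at most $\kappa+\varepsilon$. ∎

**Proof of Remark 1.** We may assume $|\mathcal Y|\ge2$. Let $\mathbf u$ maximize $s$ over labelings other than $\mathbf y^*$, so that $H=|1+s(\mathbf u)-s(\mathbf y^*)|_+$. Choose $v$ with $u_v\ne y_v^*$. The probability $\Pr[v\in U]=\sum_{K\ni v}\pi(K)$ is the same under every $\nu$ in Equation (2). Hence $\Pr[\mathbf u\notin Y]\ge\Pr[v\notin U]\ge\rho$.

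If $s(\mathbf u)\le s(\mathbf y^*)$, every candidate has $\xi_{\rm out}\ge H\,\mathbf 1[\mathbf u\notin Y]$. Otherwise the local function $f'=s(\mathbf u)-s$ is nonnegative, and every candidate has $\xi_{\rm out}\ge\mathbf 1[\mathbf u\notin Y]+\min_Yf'$. In that case we apply Lemma 2 to $f'$. Both cases give $\mathbb E\min_Y\ell\ge C_2\rho H$, while $\ell(\mathbf y^*)\le CH$. ∎

### B Proof for Section 4

We use the following inequality of Maurer [13]. If the functions $h_i$ are $L$-Lipschitz in the Euclidean norm, then

$$\mathbb E\sup_{\mathbf w}\sum_i\epsilon_ih_i(\theta_i(\mathbf w))\le\sqrt2L\,\mathbb E\sup_{\mathbf w}\sum_{i,j}\epsilon_{ij}\theta_{ij}(\mathbf w),$$

where the $\epsilon$'s are independent uniform signs.

**Proof of Theorem 2.** Let $\theta_i(\mathbf w)=A_i\mathbf w$ be the vector with coordinates $\sqrt{|\mathcal Q_i|}\,\langle\mathbf w,\psi_{iQ}(\mathbf y_Q)\rangle$. Then $\|A_i\|_F\le R$. Each score $s_i(\mathbf y)$ is a linear function of $\theta_i$ with norm one, so each slack is 2-Lipschitz in $\theta_i$. Therefore

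$$\phi_i(\mathbf w)=\kappa\,\ell_i(\mathbf y_i^*)-\min_{Y_i}\ell_i$$

is $4C$-Lipschitz in $\theta_i$. By Equation (4), $\mathbb E\phi_i(\mathbf w)\le0$. So on the ball of radius $B$,

$$\kappa\mathcal J_0(\mathbf w)-\mathcal J_c(\mathbf w)\le\Phi:=\sup_{\|\mathbf w'\|\le B}\sum_i\big(\phi_i(\mathbf w')-\mathbb E\phi_i(\mathbf w')\big).$$

Symmetrization and Maurer's inequality give

$$\mathbb E\Phi\le8\sqrt2\,CB\;\mathbb E\Big\|\sum_iA_i^\top\boldsymbol\epsilon_i\Big\|\le12\,CBR\sqrt N,$$

where $\boldsymbol\epsilon_i=(\epsilon_{ij})_j$.

Put $D=C(\Delta_{\max}+2BR)$. On the ball we have $0\le\min_{Y_i}\ell_i\le\ell_i(\mathbf y_i^*)\le D$, so $\phi_i\in[-(1-\kappa)D,\kappa D]$. Changing one $Y_i$ thus changes $\Phi$ by at most $D$. McDiarmid's inequality gives $\Phi\le\eta$ with probability at least $1-\delta$. The last claim follows from $\|\mathbf w_c\|\le B$ and $\mathcal J_c\le\mathcal J_0$. ∎

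### C Proofs for Section 5

**Proof of Theorem 3.** *Upper bound.* At most one component of any vertex set contains a member of $\mathcal B$. The probability that $U$ contains a member is therefore the sum of $\pi(K)$ over the connected sets $K$ that contain one. This probability is the same under every $\nu$ in Equation (2), so it is at most $1-\rho$.

*Lower bound.* Let $q$ be the minimum over bags. Add edges to make every bag a clique, and call the result $G^+$. The $G$-components of a set are obtained by splitting each of its $G^+$-components. Equal component frequencies in $G^+$ thus imply equal frequencies in $G$, and $\rho(G,\mu)\ge\rho(G^+,\mu)$. So we may assume $G=G^+$.

Each bag $X$ now meets at most one component of $U$. Hence

$$\sum_{K:\,K\cap X\ne\emptyset}\pi(K)=\Pr[U\cap X\ne\emptyset]\le1-q. \tag{5}$$

Root the decomposition. The bags meeting a connected set $K$ form a subtree, whose highest bag we call $X_K$. List the connected sets by nondecreasing depth of $X_K$.

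Suppose $K'$ precedes $K$ and touches it. Their subtrees share a bag, and both $X_K$ and $X_{K'}$ lie on the path from that bag to the root. Since $X_{K'}$ is no deeper than $X_K$, the subtree of $K'$ contains $X_K$. Thus $K'$ meets $X_K$.

In the listed order, assign to each $K$ a finite union of intervals $I_K\subseteq[0,1-q)$ of total length $\pi(K)$. Choose it disjoint from $I_{K'}$ for all earlier $K'$ touching $K$. Equation (5), applied to $X_K$, shows that there is enough room.

Draw $\omega$ uniformly from $[0,1)$ and put $W=\bigcup\{K:\omega\in I_K\}$. The selected sets are pairwise non-touching, so each $K$ is a component of $W$ with probability exactly $\pi(K)$. Also $W=\emptyset$ whenever $\omega\ge1-q$. Hence $\rho\ge q$. ∎

**Proof of Corollary 1.** (a) A chordal graph has a tree decomposition whose bags are cliques [7]. The singletons of any clique form a bramble. The two bounds of Theorem 3 therefore coincide.

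For the claim about three labels, let $Q$ be a minimizing clique. Use labels $\{0,1,2\}$, true label $0$, and candidates $\{0,1\}$ on $U$. Then $\sigma=\mathbf 1[\mathbf y_Q\ne\mathbf 0]$ has the three properties in Lemma 4, and the proof of Theorem 1(b) applies.

(b) A decomposition with bags of size at most $t+1$ gives the lower bound. By [17], a graph of treewidth $t$ has a bramble such that every vertex set meeting all its members has size at least $t+1$. If $U$ contains no member, then $V\setminus U$ meets all of them, so $|V\setminus U|\ge t+1$. A union bound shows that this has probability at most $\binom n{t+1}p^{t+1}$. ∎

**Proof of Theorem 4.** Put $L=4dm$ and $\beta=p^{dL}$. Call $K$ *small* if $|K|\le L$, and *large* otherwise. We construct a random set $W$ with

$$\Pr[K\in\mathrm{comp}(W)]\ge(1+\beta/4)\,\pi(K)\qquad\text{for every connected }K. \tag{6}$$

Then every admissible $a$ satisfies $(1+\beta/4)\,\mathbb E\,a(U)\le\mathbb E\,a(W)\le1$. Lemma 1 gives $\rho\ge\beta/(4+\beta)\ge\beta/5$, as required. We obtain $W$ by mixing two constructions.

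*Increasing the frequency of small sets.* Let $U'$ be an independent copy of $U$. Form $W_1$ by adding to $U$ all components of $U'$ that do not touch $U$. The components of $U$ remain components. The closed neighborhood of $K$ has at most $d|K|$ vertices, so

$$\Pr[K\in\mathrm{comp}(W_1)]\ge(1+p^{d|K|})\,\pi(K).$$

The factor is at least $1+\beta$ for small sets and at least $1$ for large sets.

*Increasing the frequency of large sets.* Propose each large $K$ with probability $2|K|\pi(K)/L$, independently of the other sets and of $U$. This number is at most $2m/L\le1$.

For every $v$ we have $\sum_{K\ni v}|K|^2\pi(K)\le m$. For a vertex set $A$ and $j>0$, a union bound over the closed neighborhood of $A$ gives

$$\Pr[\text{some proposal of size at least }j\text{ touches }A]\le d|A|\cdot\frac{2m}{Lj}=\frac{|A|}{2j}. \tag{7}$$

Accept a proposal if it touches no other proposal of equal or greater size. By Equation (7) and independence, a proposed set is accepted with probability at least $1/2$. Accepted sets are pairwise non-touching.

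Let $W_2$ be the union of the accepted sets and of those components of $U$ that touch no proposal. A set $K$ cannot enter in both ways, since it touches itself. Applying Equation (7) with $j=L$ gives

$$\Pr[K\in\mathrm{comp}(W_2)]\ge\Big(1-\frac{|K|}{2L}+\mathbf 1[|K|>L]\,\frac{|K|}L\Big)\pi(K).$$

The factor is at least $1/2$ for small sets and at least $3/2$ for large sets.

*Mixing.* Take $W=W_2$ with probability $\beta/2$, and $W=W_1$ otherwise. For small sets the factor is at least $(1-\beta/2)(1+\beta)+\beta/4\ge1+\beta/4$. For large sets it is at least $1-\beta/2+3\beta/4=1+\beta/4$. This proves Equation (6). ∎

**Proof of Corollary 2.** We use three classical facts about site percolation on $\mathbb Z^2$ with four or eight neighbors [10, 14, 16].

- The two critical probabilities are $p_c$ and $1-p_c$, respectively.
- Below its critical probability, each model has an exponentially decaying tail for the radius of the cluster of a vertex.
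- If a subset of a square box has no four-neighbor crossing between two opposite sides, then its complement has an eight-neighbor crossing between the other two sides.

(a) The set $U$ has density $1-p<p_c$. A component in the box is contained in the corresponding cluster of the infinite lattice. Hence $\mathbb E|K_v|^2$ is bounded independently of $k$ and $v$. Apply Theorem 4 with $d=5$.

(b) Call a connected set meeting all four sides a *cross*. Any two crosses intersect, because a left-right path meets every top-bottom path. So the crosses form a bramble. The complement of $U$ is subcritical for eight neighbors. Thus $U$ has both crossings, and hence contains a cross, except with probability $ke^{-\Omega(k)}$. Theorem 3 gives the bound on $\rho$.

For the last claim, a label is either $0$, which is the true label, or a tuple of five pointers. The *parent* pointer is a neighbor or "root". For each of the four sides there is also a pointer that is a neighbor, "stop" or "none". We impose three local rules:

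- A root has no pointer equal to "none".
- The pointer for a side is "stop" only at a vertex on that side.
- If $v$ points to $u$ for some side, then $u$ has a nonzero label, its parent is $v$, and its pointer for that side is not "none".

Let $\sigma$ be the number of roots minus $k^2$ times the number of violations. Any violation gives $\sigma\le0$.

Suppose there is no violation, and follow the pointers for one side from a root. No vertex repeats, because parents are unique and the root has no parent. The path therefore stops on that side. The four paths form a cross, and each of its vertices leads back to this root through parent pointers. Two roots would give disjoint crosses, so $\sigma\le1$. Conversely, a rooted spanning tree of any cross gives a labeling with $\sigma=1$ whose nonzero labels lie exactly on that cross.

Let every label be a candidate on $U$, and take $\Psi=k^3\sigma$ and $w=1$. If $U$ contains a cross, then $\min_Y\ell\le Ck^2$. In all cases $\min_Y\ell\le C(k^2+k^3)$. Hence $\mathbb E\mathcal J_c(1)=O(k^2)$. If $U\ne V$, the labeling obtained from the cross $V$ is not a candidate, so $\ell(\mathbf y^*)\ge C_2k^3$. Hence $\mathbb E\mathcal J_0(1)\ge pC_2k^3$. ∎

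**Proof of Proposition 1.** Take $\mathbf y^*=\mathbf 0$, and let both labels be candidates on $U$. Put $\alpha=(1+p)/2$ and

$$s(\mathbf y)=-\alpha\sum_vy_v-n\cdot\#\{v:y_v\ne y_{v+1}\}.$$

Realize this score with $w=e^{-n}$ and $\Psi=e^ns$. Then $\max_Ys=0$.

In the MMS term, every nonconstant labeling contributes at most $n-n=0$. The all-ones labeling contributes $|V\setminus U|-\alpha n$. By Hoeffding's inequality,

$$\mathbb E\mathcal J_m(w)\le\tfrac12e^{-2n}+C_2ne^{-n(1-p)^2/2}.$$

The all-ones labeling also shows that $H\ge(1-\alpha)n$. Equation (4) and Corollary 1 give $\mathbb E\mathcal J_c(w)\ge C_2p^2(1-p)n/2$. ∎

**Proof of Proposition 2.** Put $h(\mathbf y)=\max_{\mathbf u\in\mathcal Y}[\Delta(\mathbf y,\mathbf u)+s(\mathbf u)-s(\mathbf y)]$. On $Y$ we have $h=\max(\xi_{\rm in},\xi_{\rm out})$, so $\min(C_1,C_2)\,h\le\ell\le Ch$. The triangle inequality gives

$$h(\mathbf y')\le h(\mathbf y)+\Delta(\mathbf y',\mathbf y)+s(\mathbf y)-s(\mathbf y'). \tag{8}$$

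Let $\hat{\mathbf y}$ maximize $s$, and put $r=\mathbb E\min_Yh$. Every $\mathbf y$ satisfies $h(\mathbf y)\ge\Delta(\mathbf y,\hat{\mathbf y})$. Each wrong coordinate of $\hat{\mathbf y}$ is excluded from the candidates with probability at least $1-\gamma$. As in [4], this gives $r\ge(1-\gamma)\Delta(\mathbf y^*,\hat{\mathbf y})$.

Equation (8) gives $h(\hat{\mathbf y})\le2h(\mathbf y)$ for every $\mathbf y$, so $h(\hat{\mathbf y})\le2r$. Applying Equation (8) once more,

$$h(\mathbf y^*)\le h(\hat{\mathbf y})+(1+\Lambda)\Delta(\mathbf y^*,\hat{\mathbf y})\le\frac{\Lambda+3}{1-\gamma}\,r.$$

Combining this with the comparison of $h$ and $\ell$, and summing over instances, proves the inequality.

For the upper bound on the constant, take one part with labels $0,1,2$, true label $0$, and scores $-\Lambda,0,-1$. Let $Y=\{0,1\}$ with probability $\gamma$, and $Y=\{0,2\}$ otherwise. Then $\mathbb E\min_Y\ell\le2C_2(1-\gamma)$, while $\ell(\mathbf y^*)\ge C_2\Lambda$. Scaling the features up and the weight down makes the regularizer arbitrarily small. ∎
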